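# Barrier-Certified Learning of Drifting Control-Affine Dynamics Has Finite Worst-Case Gain Exactly for 2-Summing Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much safety must be given up when the dynamics of an agent is unknown and keeps changing. We consider discrete-time systems with a measured state, bounded inputs and a Lipschitz barrier function. The unknown part of the dynamics is control-affine, and its coefficients drift in the reproducing kernel Hilbert space (RKHS) of a bounded kernel. The true dynamics is assumed to admit a certified input at every step. No margin, excitation, bound on the drift, or feasibility of the estimated model is assumed. For every such kernel and every horizon $N$, we identify the smallest worst-case ratio of cumulative safety violation to total RKHS variation. It is the $N$-vector 2-summing norm of the embedding of the RKHS into the bounded functions, up to a factor depending only on the state and input dimensions and the decay rate of the certificate. The ratio is therefore finite over an infinite horizon if and only if the embedding is 2-summing. This holds for Gaussian kernels on bounded sets, and for Matérn kernels on a $d$-dimensional cube exactly when the smoothness exceeds $d/2$. The same learner handles model-dependent barrier functions, under convexity and Lipschitz conditions, and tracks action values along the visited trajectory. The controller is deterministic and never resets, but it is not claimed to be computationally efficient.

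## I. Introduction

An agent that learns by interacting with its environment has to act before it knows the consequences of its actions. Control barrier certificates limit the resulting risk by removing the inputs that would carry the agent too quickly toward an unsafe region [2]. Because a certificate is evaluated on a model, safe learning methods usually combine it with model learning and with a bound on the model error [3]–[5].

When the dynamics can change without warning, past data provide no such bound, and some violations are unavoidable. Ohnishi, Wang, Notomista and Egerstedt [1] proposed to guarantee *recovery* of safety instead. They combined barrier certificates with kernel adaptive filters and proved Lyapunov stability of the safe set in an augmented state space. Their theorem requires a finite-dimensional parameter, a parameter value consistent with all data after the change, and a certificate that is feasible with a margin for the *estimated* model. Dynamics that continues to change was left for future work.

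In this paper, we ask whether the total violation can be kept proportional to the total change of the dynamics, however long the agent operates. We call this property *finite gain*. It implies that one abrupt change causes a summable violation, and that drift of size $\delta$ per step causes an average violation of order $\delta$. The property is not automatic: projection-type filters lack it even with two parameters (Proposition V.2).

The answer depends on one sequence of numbers attached to the kernel, its 2-summing norms $\pi_N$ (Definition II.1). Suppose that the uncertainty is control-affine, the inputs are bounded, the barrier function is 1-Lipschitz, and the true dynamics admits certified inputs. Then the best worst-case gain $\Gamma_N$ over $N\le\infty$ steps satisfies

$$
\frac{\pi_N}{5}\;\le\;\Gamma_N\;\le\;\frac{Cq^2}{\eta}\,\pi_N .
$$

Here $q=n_x(n_u+1)$ is determined by the state and input dimensions, $\eta$ is the decay rate of the certificate, and $C$ is an absolute constant (Corollary IV.1). The worst case includes the order in which operating points are visited. The upper bound is attained by a deterministic controller, and the lower bound also holds for randomized ones.

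Two further results follow from the same learner. For 2-summing kernels, the total movement of its mean model in the supremum norm also has finite gain. This allows barrier functions that depend on the model in a Lipschitz manner over a convex class (Theorem IV.4). The learner also tracks drifting action values at the visited state–action pairs without being reset (Theorem IV.5). Section V evaluates $\pi_N$ for common kernels.

## II. Preliminaries

Throughout, $[t]_+:=\max\{t,0\}$, and $C$ denotes an absolute constant that may change between lines. Vectors carry the Euclidean norm. Matrices, including those with entries in a Hilbert space, carry the Frobenius norm. The supremum norm of a function is $\|\cdot\|_\infty$, and $k\otimes k$ is the operator $\varphi\mapsto\langle\varphi,k\rangle k$. We fix a nonzero bounded positive semidefinite kernel $\kappa$ on a set $\mathcal S$, with real RKHS $\mathcal H$, and write $\kappa_s:=\kappa(\cdot,s)$.

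### A. Related Work

*1) Model Learning for Safety Recovery:* Adaptive barrier functions [4], [5] treat constant unknown parameters, and [6] adapts to regime changes using a window of recent transitions. Ho et al. [7] bound the number of mistakes by combining a robust controller with a sequence of consistent models. Their bound involves a robustness margin and the diameter of a compact parameter set. A related method stabilizes linear time-varying systems [8]. Modifying an estimate so that it remains controllable is a classical idea in adaptive control [9], and our selection step serves a similar purpose.

*2) Tracking and Convex Body Chasing:* Path-length bounds for online prediction include [13]. Recent results give dynamic regret bounds for kernel regression [14] and exp-concave losses [15], which grow with the horizon.

The closest horizon-free guarantee comes from convex body chasing [10], [11]. Chasing the hyperplanes defined by exact data in $\mathbb R^r$, with features in the unit ball, gives a total prediction error of $O(\min\{r,\sqrt{r\log N}\})$ times the path length. The factor $r$ cannot be improved for general convex bodies [12]. For this prediction problem we obtain the optimal order $\sqrt{\min\{r,N\}}$, as a special case of a formula that also covers infinite-dimensional spaces.

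We take the averaged conjugate work function from Sellke [10]. Comparing a perturbation with its translate is the device of Kalai and Vempala [16]. We also use Auerbach bases, known in online learning as barycentric spanners [17], and interleaved learners for delayed labels [18].

*3) Summing Norms of Kernels:* The following quantity is classical in Banach space theory [19], [20].

**Definition II.1.** A finite family $(\varphi_i)$ in $\mathcal H$ is a *Bessel family* if $\sum_i\varphi_i\otimes\varphi_i\preceq I$. Set

$$
\pi_N:=\sup\Big\{\Big(\sum_{i=1}^N\|\varphi_i\|_\infty^2\Big)^{1/2}:\ (\varphi_i)_{i=1}^N\text{ is a Bessel family}\Big\},\qquad \pi_\infty:=\sup_N\pi_N .
$$

The kernel is *2-summing* if $\pi_\infty<\infty$.

Orthonormal families are Bessel families. The number $\pi_\infty$ is the 2-summing norm of the inclusion of $\mathcal H$ into the bounded functions on $\mathcal S$. The Matérn threshold found below also appears in Steinwart's study of when the paths of a Gaussian process lie in an RKHS [21].

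### B. System Model

We consider

$$
x_{n+1}=F_n(x_n,u_n)+f_n(s_n)+g_n(s_n)u_n+p_n. \tag{II.1}
$$

The state $x_n\in\mathbb R^{n_x}$ and the *operating point* $s_n\in\mathcal S$ are observed before $u_n$ is chosen. The operating point may be the state, a part of it, or an external variable. For the brushbot in [1], it is the orientation. The input lies in a nonempty compact subset $\mathcal U$ of the unit ball of $\mathbb R^{n_u}$. The nominal map $F_n$ is known and continuous in $u$. The entries of $f_n$ and $g_n$ are unknown elements of $\mathcal H$, and $p_n$ collects disturbances and non-affine effects.

Put $a:=n_x$, $b:=n_u+1$, $q:=ab$ and $h_n^*:=[f_n\ \ g_n]\in\mathcal H^{a\times b}$. With $w_n:=[1;u_n]$, each transition reveals

$$
y_n:=x_{n+1}-F_n(x_n,u_n)=h_n^*(s_n)w_n+p_n .
$$

The total variation of the dynamics, including its initial deviation from the nominal model, is

$$
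V_T:=\sum_{n=0}^{T-1}\|h_n^*-h_{n-1}^*\|,\qquad h_{-1}^*:=0. \tag{II.2}
$$

The safe set is $\mathcal C:=\{x:B(x)\ge0\}$, where $B$ is known and $\nu_B$-Lipschitz with $\nu_B>0$. The violation at time $n$ is $[-B(x_n)]_+$.

## III. Finite-Gain Safe Learning Framework

The learner scores every possible history of the dynamics by three costs: its variation, its misfit to the data, and its failure to admit certified inputs. It then examines how the best history responds to Gaussian perturbations.

### A. Discrete-time Barrier Certificates and Their Deficit

Fix $\eta\in(0,1]$. An input is *certified* if it yields $B(x_{n+1})\ge(1-\eta)B(x_n)$ [2]. For a margin $\varrho\ge0$ and a candidate value $A\in\mathbb R^{a\times b}$ of $h_n^*(s_n)$, define the *deficit*

$$
d_n(A):=\min_{u\in\mathcal U}\Big[(1-\eta)B(x_n)+\varrho-B\big(F_n(x_n,u)+A[1;u]\big)\Big]_+. \tag{III.1}
$$

This function is continuous and is known before $u_n$ is chosen. It need not be convex. For example, input gains $+1$ and $-1$ may both admit certified inputs while their average does not.

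### B. Gaussian Perturbations Adapted to the Kernel

Fix a horizon $N\le\infty$ with $\pi_N<\infty$. Every finite horizon qualifies.

**Lemma III.1.** There are a separable Hilbert space $\mathcal E$, a positive operator $M$ on $\mathcal E$ with $\sigma^2:=\operatorname{tr}M\le20\pi_N^2$, and a rule that computes $k_n\in\mathcal E$ from $s_0,\dots,s_n$, with the following properties.

1. $k_n\otimes k_n\preceq M$ for all $n<N$.
2. For every finite $T\le N$, there is a linear contraction $J:\mathcal H\to\mathcal E$ with $\langle J\varphi,k_n\rangle=\varphi(s_n)$ for all $\varphi\in\mathcal H$ and $n<T$.

If $N=\infty$, one can take $\mathcal E=\mathcal H$ and $k_n=\kappa_{s_n}$, with $\kappa_s\otimes\kappa_s\preceq M$ for every $s\in\mathcal S$.

*Proof.* See Appendix A.

Let $\mu$ be the law on $\mathcal E^{a\times b}$ with independent $\mathcal N(0,M)$ entries. Suppose that $k\otimes k\preceq M$, so that $\|k\|\le\sigma$. Let $G$ have independent $\mathcal N(0,M-k\otimes k)$ entries, and let $\Xi$ be an independent standard Gaussian $a\times b$ matrix. Write $\Xi k$ for the matrix with entries $\Xi_{ij}k$. Then

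$$
v:=G+\Xi k
$$

has law $\mu$, whatever $k$ is. Define

$$
\omega(\Xi):=\min\Big\{1,\Big[3-\frac{\|\Xi\|}{\sqrt q}\Big]_+\Big\},\quad
\chi:=\mathbf 1\{\|G\|\le2\sqrt q\,\sigma\}\,\omega(\Xi),\quad
\mathbb E_k[Y]:=\frac{\mathbb E[\chi Y]}{\mathbb E\chi}. \tag{III.2}
$$

Markov's inequality gives $\mathbb E\chi\ge(3/4)^2>1/2$.

### C. Adaptive Model Learning via Work Functions

The learner is defined for arbitrary $a,b\ge1$ and a precision $\epsilon\ge0$. At time $n$ it receives $s_n$ and a continuous penalty $c_n:\mathbb R^{a\times b}\to[0,\infty)$, and outputs a matrix $\hat A_n$. It then receives $w_n$, with $\|w_n\|\le2$, and $y_n$. Let

$$
L_n(A):=c_n(A)+\big[\|Aw_n-y_n\|-\epsilon\big]_+ .
$$

For $h\in\mathcal E^{a\times b}$, let $h[k]$ be the matrix with entries $\langle h_{ij},k\rangle$. Put $\lambda:=6\sqrt q\,\sigma$ and $h_{-1}:=0$. For $\|v\|\le\lambda$, define

$$
W_n(v):=\inf_{h_0,\dots,h_n}\Big\{\lambda\sum_{i=0}^n\|h_i-h_{i-1}\|+\sum_{i=0}^{n-1}L_i(h_i[k_i])-\langle v,h_n\rangle\Big\}. \tag{III.3}
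$$

Let $W_n'(v)$ be the same infimum with $c_n(h_n[k_n])$ added to the objective. Both functions are known before the learner acts. For $k$ as above, consider the random matrix

$$
A:=-\nabla_\Xi W_n'(G+\Xi k). \tag{III.4}
$$

**Lemma III.2.** Under the weighting (III.2), the matrix $A$ exists almost surely, is bounded, and equals $h_n[k]$ for a path attaining $W_n'(v)$. For $k=k_n$ and $\bar A_n:=\mathbb E_kA$, there is a matrix $\hat A_n$ such that

$$
c_n(\hat A_n)\le3\,\mathbb E_kc_n(A),\qquad
\|(\hat A_n-\bar A_n)w\|\le3b\,\mathbb E_k\|(A-\bar A_n)w\|\quad\forall w\in\mathbb R^b. \tag{III.5}
$$

*Proof.* See Appendix B.

The learner outputs any such $\hat A_n$. The expectations are integrals evaluated by the learner, so no random choice is made. When $N=\infty$, we also define the *mean model*

$$
\bar h_n(s):=\mathbb E_{\kappa_s}A,\qquad \bar h_{-1}:=0,
$$

where (III.4) is used with $k=\kappa_s$. Its entries need not belong to $\mathcal H$.

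### D. Barrier-certified Input Selection

**Algorithm 1.** Set $\varrho:=7q\nu_B\epsilon$. At each time $n<N$:

1. Observe $x_n$ and $s_n$, and set $c_n:=d_n/\nu_B$.
2. Choose $\hat A_n$ satisfying (III.5).
3. Apply any $u_n$ that attains the minimum in $d_n(\hat A_n)$.
4. Observe $x_{n+1}$ and pass $(w_n,y_n)$ to the learner.

When $d_n(\hat A_n)=0$, Step 3 allows every input certified with margin $\varrho$ for $\hat A_n$. The choice among these inputs can be left to a greedy policy or to random exploration.

## IV. Analysis of Finite-Gain Barrier-certified Learning

### A. Adaptive Model Learning

**Theorem IV.1.** Let $\pi_N<\infty$. Consider any data sequence as in Section III-C, any finite $T\le N$, and any $h_0^*,\dots,h_{T-1}^*\in\mathcal H^{a\times b}$. Put

$$
K_T:=\pi_NV_T+\sum_{n<T}L_n\big(h_n^*(s_n)\big).
$$

(a) The learner satisfies

$$
\sum_{n<T}\Big(c_n(\hat A_n)+\big[\|\hat A_nw_n-y_n\|-7q\epsilon\big]_+\Big)\le Cq^2K_T. \tag{IV.1}
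$$

(b) If $N=\infty$, $\epsilon=0$ and every $c_n$ is convex, then

$$
\sum_{n<T}\Big(L_n\big(\bar h_n(s_n)\big)+\|\bar h_n-\bar h_{n-1}\|_\infty\Big)\le Cq^2K_T. \tag{IV.2}
$$

*Proof.* See Appendix C.

*Remark IV.1 (On Theorem IV.1).* The bounds hold for each realized sequence. The dynamics may therefore react to the inputs, including the current one. The learner knows neither $V_T$ nor the times of change.

### B. Safety Recovery: The Optimal Gain

**Theorem IV.2.** Let $\pi_N<\infty$. For the system (II.1), Algorithm 1 guarantees, for every finite $T\le N$,

$$
\eta\sum_{n=1}^T[-B(x_n)]_+\le[-B(x_0)]_++Cq^2\Big(\nu_B\pi_NV_T+\sum_{n<T}d_n\big(h_n^*(s_n)\big)+\nu_B\sum_{n<T}\big[\|p_n\|-\epsilon\big]_+\Big).
$$

*Proof.* See Appendix D.

*Remark IV.2 (On Theorem IV.2).* Only the deficit of the *true* dynamics appears. The last two sums vanish if $\|p_n\|\le\epsilon$ and the true control-affine dynamics admits a certified input with margin $7q\nu_B\epsilon$. Without disturbances, one can take $\epsilon=0$ and no margin is needed.

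The dependence on the kernel cannot be improved, even for a scalar plant with a known input gain.

**Theorem IV.3.** For every finite $N$, there are numbers $V,\beta>0$, a fixed schedule $s_0,\dots,s_{N-1}$, and a random sequence $f_0,\dots,f_{N-1}\in\mathcal H$ with $V_N\le V$ such that the following holds. For

$$
x_{n+1}=u_n+f_n(s_n),\qquad|u_n|\le1,\qquad x_0=0,\qquad B(x)=\beta-|x|,
$$

the true dynamics admits a certified input at every step. Nevertheless, every causal controller, even a randomized one that knows the schedule, satisfies

$$
\mathbb E\sum_{n=1}^N[-B(x_n)]_+\ge\frac{\pi_N}{5}V .
$$

*Proof.* See Appendix E.

**Definition IV.1.** Fix $\kappa,n_x,n_u,\eta$ and $N\le\infty$. The *optimal gain* $\Gamma_N$ is the infimum of the numbers $\Gamma$ with the following property. For every choice of $(F_n)$, $\mathcal U$ and 1-Lipschitz $B$, some causal controller guarantees

$$
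\sum_{n=1}^T[-B(x_n)]_+\le\Gamma V_T
$$

for every finite $T\le N$ and every sequence of operating points, whenever $x_0\in\mathcal C$ and, at each $n<T$, $p_n=0$ and the true dynamics admits a certified input.

**Corollary IV.1.** For every nonzero bounded kernel and every $N\le\infty$,

$$
\frac{\pi_N}{5}\le\Gamma_N\le\frac{Cq^2}{\eta}\pi_N .
$$

In particular, $\Gamma_\infty<\infty$ if and only if the kernel is 2-summing.

*Proof.* The upper bound is Theorem IV.2 with $\epsilon=0$. For finite $N$, the lower bound is Theorem IV.3, with inactive coordinates added to the state and the input. Finally, $\Gamma_\infty\ge\Gamma_N$ for every finite $N$. ∎

### C. Model-dependent Barrier Functions

A suitable barrier function may depend on the dynamics, as a braking distance does. Every update of the model then moves the certificate. The movement bound in (IV.2) controls this effect.

**Assumption IV.1.** Nonempty closed convex sets $\mathcal A(s)\subset\mathbb R^{a\times b}$ are known. Let $\Theta$ consist of all functions $\theta$ with $\theta(s)\in\mathcal A(s)$ for every $s$. We have $h_n^*\in\Theta$ for all $n$. For every $\theta\in\Theta$, a $\nu_B$-Lipschitz function $B_\theta\le B$ is known, and:

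1. $|B_\theta(x)-B_{\theta'}(x)|\le\nu_\Theta\|\theta-\theta'\|_\infty$ for all $x,\theta,\theta'$.
2. For every $n$ and $\theta$, some $u\in\mathcal U$ satisfies
$$B_\theta\big(F_n(x_n,u)+\theta(s_n)[1;u]\big)\ge(1-\eta)B_\theta(x_n).$$

Run the learner with $N=\infty$, $\epsilon=0$ and $c_n(A):=\operatorname{dist}(A,\mathcal A(s_n))$. For $n\ge-1$, let $\theta_n(s)$ be the projection of $\bar h_n(s)$ onto $\mathcal A(s)$. At time $n$, apply any input given by Assumption IV.1.2 for $\theta_n$.

**Theorem IV.4.** If the kernel is 2-summing and Assumption IV.1 holds, then for every $T$,

$$
\eta\sum_{n=1}^T[-B(x_n)]_+\le[-B_{\theta_{-1}}(x_0)]_++Cq^2(\nu_B+\nu_\Theta)\Big(\pi_\infty V_T+\sum_{n<T}\|p_n\|\Big).
$$

*Proof.* See Appendix D.

*Remark IV.3 (On Assumption IV.1).* No single barrier function has to be valid for all the dynamics encountered. However, $B_\theta$ must be available for every $\theta\in\Theta$, including functions outside the RKHS.

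### D. Adaptive Action-value Approximation

Now let $\mathcal S$ be a set of state–action pairs. Let $z_n$ be the visited pairs, $R_n$ the rewards and $\gamma\in(0,1)$ the discount factor. For $Q_n\in\mathcal H$, define the Bellman residual

$$
r_n:=Q_n(z_n)-\gamma Q_n(z_{n+1})-R_n .
$$

It vanishes when $Q_n$ is the action-value function of the current deterministic dynamics and policy, and the action in $z_{n+1}$ follows that policy. Define $V_T$ by (II.2) with $Q_n$ in place of $h_n^*$. It accounts for changes of both the dynamics and the policy.

**Theorem IV.5.** Let $\pi_N<\infty$. There is a deterministic rule that computes a number $\hat Q_n$ from $z_0,\dots,z_n$ and $R_0,\dots,R_{n-1}$ such that, for every sequence $(Q_n)$ in $\mathcal H$ and every finite $T\le N$,

$$
\sum_{n<T}|\hat Q_n-Q_n(z_n)|\le\frac{C}{1-\gamma}\Big(\pi_NV_T+\sum_{n<T-1}|r_n|\Big).
$$

*Proof.* See Appendix F.

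*Remark IV.4 (On Theorem IV.5).* The theorem bounds the error of the action values themselves, which are never observed. It concerns visited pairs and makes no claim that the policy becomes optimal.

## V. Examples

### A. Optimal Gains of Common Kernels

**Proposition V.1.**

(a) Always $\pi_N^2\le\min\{N,\dim\mathcal H\}\,\sup_s\kappa(s,s)$. For the linear kernel on the unit ball of $\mathbb R^r$, $\pi_N=\sqrt{\min\{N,r\}}$.

(b) For a Matérn kernel of smoothness $\nu>0$ on $[0,1]^d$ and $N\ge2$,

$$
\pi_N\asymp\begin{cases}N^{1/2-\nu/d},&\nu<d/2,\\ \log N,&\nu=d/2,\\ 1,&\nu>d/2,\end{cases}
$$

with constants depending only on the kernel.

(c) Gaussian kernels and their finite sums are 2-summing on bounded subsets of $\mathbb R^d$.

*Proof.* See Appendix G.

Thus the Gaussian multikernel coefficient models used for the brushbot in [1] admit finite gain without any truncation of the RKHS. The Matérn-$5/2$ kernel admits finite gain exactly when $d\le4$. For the exponential kernel on an interval, the optimal gain grows like $\log N$.

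### B. Comparison with Monotone Approximation

**Proposition V.2.** Let $m\ge1$, and consider exact samples $y_n=\langle h^*,s_n\rangle$ of a constant $h^*\in\mathbb R^{m+1}$. Suppose that a deterministic learner starts at $\hat h_0=0$ and satisfies $\|\hat h_{n+1}-h\|\le\|\hat h_n-h\|$ for every $h$ that fits the latest $\min\{m,n+1\}$ samples. Then, for every finite $N$, there are unit vectors $s_0,\dots,s_{N-1}$ with

$$
\sum_{n<N}|\langle\hat h_n-h^*,s_n\rangle|=\sqrt N\,\|h^*\| .
$$

*Proof.* See Appendix H.

The case $m=1$ includes relaxed projection onto the newest sample, the type of update used for the quadrotor in [1]. Consider the plant $x_{n+1}=u_n+\langle h^*,s_n\rangle$ with $B(x)=-|x|$, $\eta=1$ and $\|h^*\|=1/2$. The input certified by the estimate is $-\langle\hat h_n,s_n\rangle$, so the prediction errors are exactly the violations. These learners therefore have gain at least $\sqrt N$, whereas Algorithm 1 has gain $O(\sqrt m)$.

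### C. Discussion

The dependence on the kernel and the horizon in Corollary IV.1 is sharp. The factor $q^2/\eta$ is not claimed to be sharp, and a particular plant whose operating points are constrained may have a smaller gain than the worst case. Algorithm 1 retains all data, evaluates Gaussian integrals, and solves optimization problems that can be nonconvex. Whether a recursive filter of moderate cost attains the same gain remains open.

## VI. Conclusion

For control-affine uncertainty drifting in an RKHS, with bounded inputs and a Lipschitz barrier function that is valid for the true dynamics, the worst-case violation per unit of change is governed by the 2-summing norm of the kernel. This yields a necessary and sufficient condition for finite gain. Neither a finite-dimensional model nor a feasibility assumption on the estimate is required.

## Appendix A: Proof of Lemma III.1

Let $N$ be finite. We run the covariance recursion of a Kalman filter [22] for a random walk with exact measurements, always measuring where the variance is nearly largest. Set $P_0:=I$. Given $P_n$, choose $t_n\in\mathcal S$ with

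$$
S_n:=\langle\kappa_{t_n},P_n\kappa_{t_n}\rangle\ge\tfrac12\sup_s\langle\kappa_s,P_n\kappa_s\rangle,
$$

and put

$$
\psi_n:=P_n\kappa_{t_n}/\sqrt{S_n},\qquad P_{n+1}:=P_n-\psi_n\otimes\psi_n+I .
$$

The Cauchy–Schwarz inequality gives $\psi_n\otimes\psi_n\preceq P_n$. Hence $P_n\succeq I$ and $S_n>0$ for all $n$. Moreover,

$$
P_n=(n+1)I-\sum_{i<n}\psi_i\otimes\psi_i,\qquad\psi_n(t_n)=\sqrt{S_n}. \tag{A.1}
$$

Let $\bar S:=N^{-1}\sum_{n<N}S_n$, $D:=N^{-1}\sum_{n<N}P_n$ and $E:=\operatorname{span}\{\psi_n:n<N\}$. Each $P_n$ leaves $E$ invariant, and $D=\frac{N+1}2I$ on $E^\perp$. By the choice of $t_n$,

$$
\langle\kappa_s,D\kappa_s\rangle\le2\bar S\qquad\text{for all }s. \tag{A.2}
$$

**Lemma A.1.** We have $\operatorname{tr}\big((D|_E)^{-1}\big)\le8$ and $\pi_N^2/20\le\bar S\le\pi_N^2$.

*Proof.* For the first claim, restrict all operators to $E$. Put

$$
X_n:=(P_n+D)^{-1},\qquad Y_n:=(P_n-I+D)^{-1}.
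$$

Then $Y_0=D^{-1}$ and $Y_n-X_n\succeq X_n^2$. The operator $Y_{n+1}-X_n$ is positive, has rank at most one, and is dominated by $D^{-1}$. Hence $\operatorname{tr}D(Y_{n+1}-X_n)\le1$. Telescoping gives

$$
\sum_{n<N}\operatorname{tr}DX_n^2\le\operatorname{tr}D(Y_0-Y_N)+\sum_{n<N}\operatorname{tr}D(Y_{n+1}-X_n)\le\dim E+N\le2N .
$$

Expanding $\|D^{1/2}X_n-\frac12D^{-1/2}\|^2\ge0$ gives

$$
\operatorname{tr}DX_n^2\ge\operatorname{tr}X_n-\tfrac14\operatorname{tr}D^{-1}.
$$

Since the trace of the inverse is convex, $N^{-1}\sum_{n<N}\operatorname{tr}X_n\ge\frac12\operatorname{tr}D^{-1}$. Combining these inequalities yields $\frac14\operatorname{tr}D^{-1}\le2$.

Now return to $\mathcal H$. By (A.1) and $P_N\succeq I$, the family $(\psi_n/\sqrt N)_{n<N}$ is a Bessel family. Evaluating its members at the points $t_n$ gives $\bar S\le\pi_N^2$.

Conversely, (A.2) implies $\|\varphi\|_\infty^2\le2\bar S\langle\varphi,D^{-1}\varphi\rangle$. Members of a Bessel family have norm at most one, so

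$$
\sum_{i=1}^N\|\varphi_i\|_\infty^2\le2\bar S\Big(8+\frac{2N}{N+1}\Big)\le20\bar S.\qquad∎
$$

*Proof of Lemma III.1.* For finite $N$, let

$$
\mathcal E:=E\oplus\mathbb R^N,\qquad\tilde D:=D|_E\oplus\tfrac{N+1}2I,\qquad M:=2\bar S\tilde D^{-1}.
$$

Lemma A.1 gives $\operatorname{tr}M\le20\pi_N^2$.

Apply Gram–Schmidt, online, to the components of $\kappa_{s_0},\kappa_{s_1},\dots$ in $E^\perp$. Let $k_n$ consist of the component of $\kappa_{s_n}$ in $E$ and its Gram–Schmidt coordinates, padded with zeros. Then $\langle k_n,\tilde Dk_n\rangle\le2\bar S$ by (A.2), which gives property 1.

Let $J\varphi$ consist of the component of $\varphi$ in $E$ and its coordinates along the Gram–Schmidt vectors produced before time $T$, again padded with zeros. This gives property 2.

For $N=\infty$, we use Pietsch's domination theorem [19, Theorem 2.12]. Applied to a 2-summing inclusion, it provides a probability measure $\rho$ on the unit ball of $\mathcal H$, with its weak topology, such that

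$$
\|\varphi\|_\infty^2\le\pi_\infty^2\int\langle\varphi,e\rangle^2\,d\rho(e)\qquad\text{for all }\varphi\in\mathcal H .
$$

Let $M$ represent the quadratic form on the right. Bessel's inequality gives $\operatorname{tr}M\le\pi_\infty^2$, and $\kappa_s\otimes\kappa_s\preceq M$ for all $s$. Since $M$ is injective and compact, $\mathcal H$ is separable. Take $J=I$. ∎

## Appendix B: Proof of Lemma III.2

For $\|v\|\le\lambda$, the objectives defining $W_n$ and $W_n'$ are at least

$$
(\lambda-\|v\|)\sum_{i\le n}\|h_i-h_{i-1}\| .
$$

Both functions therefore lie between zero and the cost of the zero path. As infima of continuous affine functions, they are concave and Borel measurable.

If $\|v\|<\lambda$, the objectives are coercive. They are also weakly sequentially lower semicontinuous, because the losses depend continuously on finitely many inner products. The infima are thus attained. This applies whenever $\chi>0$, since then $\|v\|\le5\sqrt q\,\sigma$.

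Fix $G$ with $\|G\|\le2\sqrt q\,\sigma$. The function $\Xi\mapsto W_n'(G+\Xi k)$ is concave and bounded on $\|\Xi\|\le4\sqrt q$. It is therefore Lipschitz on $\|\Xi\|\le3\sqrt q$, uniformly in $G$. So $A$ exists almost surely and is bounded. If $(h_i)$ attains $W_n'(v)$, then

$$
W_n'(v+Zk)\le W_n'(v)-\langle Z,h_n[k]\rangle\qquad\text{whenever }\|v+Zk\|\le\lambda. \tag{B.1}
$$

Hence $A=h_n[k]$ wherever the gradient exists.

Now take $k=k_n$, and define the seminorm $|w|_*:=\mathbb E_k\|(A-\bar A_n)w\|$ on $\mathbb R^b$. Almost surely, $A-\bar A_n$ vanishes on its null space.

Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to the quotient by the null space, and let $w^1,\dots,w^j$, with $j\le b$, represent this basis. Put $Y:=\sum_i\|(A-\bar A_n)w^i\|$. Then $\mathbb E_kY\le b$ and, almost surely,

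$$
\|(A-\bar A_n)w\|\le Y|w|_*\qquad\text{for all }w .
$$

By Markov's inequality, the events $Y\le3b$ and $c_n(A)\le3\mathbb E_kc_n(A)$ hold together with weighted probability at least $1/3$. Hence some value of $A$ satisfies (III.5). ∎

## Appendix C: Proof of Theorem IV.1

Fix the realized data. All expectations below concern only $(G,\Xi)$.

*Step 1: The total increase of the work function.* For $\|v\|\le\lambda$,

$$
\inf_{h'}\{\lambda\|h'-h\|-\langle v,h'\rangle\}=-\langle v,h\rangle .
$$

Eliminating $h_{n+1}$ from the definition of $W_{n+1}$ therefore gives

$$
W_{n+1}(v)=\inf_{h_0,\dots,h_n}\Big\{\lambda\sum_{i\le n}\|h_i-h_{i-1}\|+\sum_{i\le n}L_i(h_i[k_i])-\langle v,h_n\rangle\Big\}. \tag{C.1}
$$

It follows that $0=W_0\le W_0'\le W_1\le W_1'\le\cdots$. Define

$$
\delta_n:=W_{n+1}-W_n\ge0,\qquad\Delta_n:=\int_{\|v\|\le\lambda}\delta_n\,d\mu .
$$

In (C.1) with $n=T-1$, insert the path $h_i=Jh_i^*$, with $J$ applied entrywise. The linear term integrates to zero by the symmetry of $\mu$. Thus

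$$
\sum_{n<T}\Delta_n=\int_{\|v\|\le\lambda}W_T\,d\mu\le\lambda V_T+\sum_{n<T}L_n\big(h_n^*(s_n)\big)\le C\sqrt q\,K_T. \tag{C.2}
$$

*Step 2: The penalty.* Fix $n$, and write $k,w,y$ for $k_n,w_n,y_n$. A path attaining $W_n'(v)$ is admissible for $W_n(v)$. By Lemma III.2,

$$
c_n(A)\le W_n'(v)-W_n(v)\le\delta_n(v).
$$

Since $v$ has law $\mu$ and $\mathbb E\chi>1/2$,

$$
\mathbb E_kc_n(A)\le2\Delta_n. \tag{C.3}
$$

*Step 3: The prediction error.* Let $\tau:=1/(2\sqrt q)$, let $e\in\mathbb R^a$ be a unit vector, and put $Z:=\tau ew^{\mathsf T}$. Then $\|Z\|\le1/\sqrt q$, and $\|v+Zk\|\le\lambda$ whenever $\chi>0$. For every $h$,

$$
\big[\|h[k]w-y\|-\epsilon\big]_+\ge\tau\big(e^{\mathsf T}(h[k]w-y)-\epsilon\big)=\langle Zk,h\rangle-\tau e^{\mathsf T}y-\tau\epsilon .
$$

Substituting this into (C.1) gives

$$
W_{n+1}(v+Zk)\ge W_n'(v)-\tau e^{\mathsf T}y-\tau\epsilon .
$$

On the other hand, (B.1) gives

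$$
W_n(v+Zk)\le W_n'(v+Zk)\le W_n'(v)-\tau e^{\mathsf T}Aw .
$$

Subtracting, and using $\delta_n\ge0$, we obtain

$$
\tau\big[e^{\mathsf T}(Aw-y)-\epsilon\big]_+\le\delta_n(v+Zk). \tag{C.4}
$$

For $\|\Xi\|\le3\sqrt q$, the ratio of the standard Gaussian density at $\Xi$ to that at $\Xi+Z$ is

$$
\exp\big(\langle\Xi,Z\rangle+\|Z\|^2/2\big)\le\exp(7/2).
$$

The change of variables $\Xi\mapsto\Xi+Z$ therefore yields $\mathbb E[\chi\,\delta_n(v+Zk)]\le\exp(7/2)\Delta_n$. Apply (C.4) to the $2a$ signed coordinate vectors, and bound the Euclidean norm by the $\ell_1$ norm. This gives

$$
m_n:=\mathbb E_k\|Aw-y\|\le a\epsilon+Ca\sqrt q\,\Delta_n. \tag{C.5}
$$

*Step 4: Part (a).* Jensen's inequality gives $\|\bar A_nw-y\|\le m_n$, and hence $\mathbb E_k\|(A-\bar A_n)w\|\le2m_n$. Condition (III.5) holds for all $w$, so it applies even though $w_n$ is chosen after $\hat A_n$. Consequently,

$$
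\|\hat A_nw-y\|\le(6b+1)m_n\le7q\epsilon+Cq^{3/2}\Delta_n,\qquad c_n(\hat A_n)\le6\Delta_n .
$$

Summing and using (C.2) proves (IV.1).

*Step 5: Part (b).* Here $\bar h_n(s_n)=\bar A_n$. Convexity, (C.3) and (C.5) give $L_n(\bar A_n)\le Cq^{3/2}\Delta_n$.

For the movement, set $W_{-1}':=0$ and $U_n:=W_n'-W_{n-1}'\ge0$. Fix any $s\in\mathcal S$ and take $k=\kappa_s$. The function $\omega$ is Lipschitz with compact support, so Gaussian integration by parts in $\Xi$ gives

$$
\mathbb E[\chi\nabla_\Xi U_n(v)]=\mathbb E\Big[\mathbf 1\{\|G\|\le2\sqrt q\,\sigma\}\,U_n(v)\,\big(\omega(\Xi)\Xi-\nabla\omega(\Xi)\big)\Big].
$$

The last factor has norm at most $4\sqrt q$ and vanishes for $\|\Xi\|>3\sqrt q$. Hence

$$
\|\bar h_n(s)-\bar h_{n-1}(s)\|\le8\sqrt q\int_{\|v\|\le\lambda}U_n\,d\mu .
$$

The right side does not depend on $s$, and $\sum_{n<T}U_n=W_{T-1}'\le W_T$. Together with (C.2), this proves (IV.2). ∎

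## Appendix D: Proofs of Theorems IV.2 and IV.4

Suppose that $\beta_{n+1}\ge(1-\eta)\beta_n-e_n$ with $e_n\ge0$. Then $[-\beta_{n+1}]_+\le(1-\eta)[-\beta_n]_++e_n$, and summation gives

$$
\eta\sum_{n=1}^T[-\beta_n]_+\le[-\beta_0]_++\sum_{n<T}e_n. \tag{D.1}
$$

*Theorem IV.2.* The predicted state $F_n(x_n,u_n)+\hat A_nw_n$ differs from $x_{n+1}$ by $\hat A_nw_n-y_n$. By the choice of $u_n$,

$$
B(x_{n+1})\ge(1-\eta)B(x_n)+7q\nu_B\epsilon-\nu_Bc_n(\hat A_n)-\nu_B\|\hat A_nw_n-y_n\| .
$$

Apply (D.1) with $\beta_n=B(x_n)$ and with $e_n$ equal to $\nu_B$ times the $n$th summand of (IV.1). The claim follows because

$$
L_n\big(h_n^*(s_n)\big)=d_n\big(h_n^*(s_n)\big)/\nu_B+[\|p_n\|-\epsilon]_+.\qquad∎
$$

*Theorem IV.4.* Put $\beta_n:=B_{\theta_{n-1}}(x_n)\le B(x_n)$. Since $\|w_n\|\le2$,

$$
\|\theta_n(s_n)w_n-y_n\|\le\|\bar h_n(s_n)w_n-y_n\|+2c_n\big(\bar h_n(s_n)\big)\le2L_n\big(\bar h_n(s_n)\big).
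$$

Projections onto closed convex sets are nonexpansive, so $\|\theta_n-\theta_{n-1}\|_\infty\le\|\bar h_n-\bar h_{n-1}\|_\infty$. Assumption IV.1 now gives

$$
\beta_{n+1}\ge(1-\eta)\beta_n-\nu_\Theta\|\bar h_n-\bar h_{n-1}\|_\infty-2\nu_BL_n\big(\bar h_n(s_n)\big).
$$

Apply (D.1) and (IV.2), noting that $L_n(h_n^*(s_n))=\|p_n\|$. ∎

## Appendix E: Proof of Theorem IV.3

Use the notation of Appendix A and the schedule $s_n:=t_n$. Let $\alpha_n\in\mathcal H^N$ have $\kappa_{t_n}$ in positions $0,\dots,n$ and zero elsewhere. By (A.1) and $P_m\kappa_{t_m}=\psi_m(t_m)\psi_m$,

$$
(m+1)\kappa_{t_m}=\sum_{i\le m}\psi_i(t_m)\psi_i .
$$

For $m\le n$, it follows that

$$
\langle\alpha_m,\alpha_n\rangle=(m+1)\kappa(t_m,t_n)=\sum_{i\le m}\psi_i(t_m)\psi_i(t_n).
$$

This is a Cholesky factorization of the Gram matrix, with positive diagonal entries $\sqrt{S_n}$. Hence there are orthonormal $e_0,\dots,e_{N-1}\in\mathcal H^N$ with $\alpha_n=\sum_{i\le n}\psi_i(t_n)e_i$.

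Let $\xi_0,\dots,\xi_{N-1}$ be independent uniform signs. For $\tau>0$, define

$$
(\phi_0,\dots,\phi_{N-1}):=\tau\sum_{i<N}\xi_i\sqrt{S_i}\,e_i,\qquad f_n:=\sum_{i\le n}\phi_i .
$$

For every choice of signs,

$$
V_N=\sum_{i<N}\|\phi_i\|\le\sqrt N\Big(\sum_{i<N}\|\phi_i\|^2\Big)^{1/2}=\tau N\sqrt{\bar S}=:V .
$$

Taking the inner product of $(\phi_i)$ with $\alpha_n$ gives

$$
f_n(t_n)=\tau\xi_nS_n+\tau\sum_{i<n}\xi_i\sqrt{S_i}\,\psi_i(t_n).
$$

Choose $\tau$ so small that $|f_n(t_n)|\le1$ for all $n$ and all signs. The input $-f_n(t_n)$ is then admissible. It is certified, because it leads to the maximizer of $B$ and $\beta>0$.

A causal input $u_n$ depends only on $\xi_0,\dots,\xi_{n-1}$ and on the controller's own randomness. Averaging over $\xi_n$ gives $\mathbb E|x_{n+1}|\ge\tau S_n$. By Lemma A.1,

$$
\mathbb E\sum_{n=1}^N[-B(x_n)]_+\ge\tau N\bar S-N\beta\ge\frac{\pi_NV}{\sqrt{20}}-N\beta .
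$$

Since $\sqrt{20}<5$, a sufficiently small $\beta>0$ completes the proof. ∎

## Appendix F: Proof of Theorem IV.5

Use the learner with $a=b=1$, $w_n=1$, $c_n=0$ and $\epsilon=0$, and let $C_0$ be its constant in (IV.1). Put

$$
m:=\Big\lceil\frac{\ln(2C_0+2)}{1-\gamma}\Big\rceil,
$$

so that $(C_0+1)\gamma^m\le1/2$. Run $m+1$ copies of the learner, one for each residue class of $n$ modulo $m+1$. The copy responsible for time $n$ receives $z_n$ and outputs $\hat Q_n$. Its label is

$$
y_n:=\sum_{i<m}\gamma^iR_{n+i}+\gamma^m\hat Q_{n+m},
$$

which is available before that copy acts again.

Fix $T$. Labels with $n+m\ge T$ affect no output before time $T$, so in the analysis we replace them by $Q_n(z_n)$. Define

$$
e_n:=|\hat Q_n-Q_n(z_n)|,\qquad\zeta_n:=Q_n(z_n)-R_n-\gamma Q_{n+1}(z_{n+1}).
$$

Since $\zeta_n=r_n+\gamma(Q_n-Q_{n+1})(z_{n+1})$ and $\|\varphi\|_\infty\le\pi_N\|\varphi\|$,

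$$
Z:=\sum_{n<T-1}|\zeta_n|\le\pi_NV_T+\sum_{n<T-1}|r_n| .
$$

For $n+m<T$, unrolling the definition of $\zeta_n$ gives

$$
|y_n-Q_n(z_n)|\le\sum_{i<m}\gamma^i|\zeta_{n+i}|+\gamma^me_{n+m}.
$$

Therefore,

$$
\Lambda:=\sum_{n<T}|y_n-Q_n(z_n)|\le\frac Z{1-\gamma}+\gamma^m\sum_{n<T}e_n .
$$

The subsequence of $(Q_n)$ assigned to each copy has total variation at most $V_T$. Summing (IV.1) over the copies and using the triangle inequality gives

$$
\sum_{n<T}e_n\le C_0(m+1)\pi_NV_T+(C_0+1)\Lambda .
$$

Substitute the bound on $\Lambda$ and absorb $\frac12\sum_{n<T}e_n$ into the left side. Since $m+1\le C/(1-\gamma)$, the theorem follows. ∎

## Appendix G: Proof of Proposition V.1

(a) A Bessel family of size $N$ satisfies $\sum_i\|\varphi_i\|^2\le\min\{N,\dim\mathcal H\}$. Also $\|\varphi\|_\infty^2\le\|\varphi\|^2\sup_s\kappa(s,s)$. For the linear kernel, $\|\varphi\|_\infty=\|\varphi\|$, and an orthonormal family padded with zeros gives equality.

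(b) The Matérn RKHS on the cube is the restriction of $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm [23, Chapter 10]. Multiplication by a smooth cutoff shows that it is also, up to equivalent norms, the restriction of the RKHS of the periodic kernel

$$
\sum_{\xi\in\mathbb Z^d}\ell_\xi^2\,e^{\mathrm i\xi\cdot(s-s')},\qquad\ell_\xi:=(1+|\xi|^2)^{-(\nu+d/2)/2}.
$$

Equivalent norms change $\pi_N$ by at most a constant factor.

For the upper bound, lift a Bessel family to the periodic space by minimum-norm extension, which is an isometry. Split the frequencies into dyadic shells. The $j$th shell has dimension $O(2^{jd})$ and kernel diagonal $O(2^{-2j\nu})$. Orthogonal projections of Bessel families are Bessel families. Part (a) and Minkowski's inequality therefore give

$$
\pi_N\lesssim\sum_{j\ge0}\min\{N,2^{jd}\}^{1/2}\,2^{-j\nu},
$$

which has the stated order.

For the lower bound, take the largest integer $L\ge0$ with $N':=(2L+1)^d\le N$. For $t$ in the uniform $N'$-point grid of the torus that contains the origin, put

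$$
\varphi_t(s):=\frac1{\sqrt{N'}}\sum_{|\xi|_\infty\le L}\ell_\xi\,e^{\mathrm i\xi\cdot(s-t)} .
$$

These functions are real and orthonormal in the periodic RKHS. Restriction is a contraction, so their restrictions form a Bessel family. A fraction of the grid points that is bounded below in terms of $d$ lies in $[0,1]^d$. Evaluating each corresponding $\varphi_t$ at $t$ gives

$$
\pi_N\gtrsim\sum_{|\xi|_\infty\le L}\ell_\xi ,
$$

which has the stated order in all three cases.

(c) After a translation and rescaling, the domain lies in $[0,1]^d$. The spectral density of a finite sum of Gaussian kernels is bounded by a constant multiple of any Matérn spectral density. Its RKHS therefore embeds continuously into a Matérn RKHS with $\nu>d/2$, and (b) applies. ∎

## Appendix H: Proof of Proposition V.2

The case $h^*=0$ is immediate, since monotonicity keeps $\hat h_n=0$. Otherwise, put $\rho:=\|h^*\|$. Let $E_n$ be the span of those $s_i$ with $\max\{0,n-m+1\}\le i\le n$, and let $E_{-1}:=\{0\}$.

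Every point of $h^*+E_n^\perp$ fits the latest samples. Squaring the monotonicity inequality and letting the point range over this affine space shows that $\hat h_{n+1}-\hat h_n\in E_n$. Define

$$
o_n:=\operatorname{dist}(h^*-\hat h_{n+1},E_n).
$$

Then $o_{-1}=\rho$, and $o_n=\operatorname{dist}(h^*-\hat h_n,E_n)$ for $n\ge0$.

Suppose that $n<N$ and $o_{n-1}^2\ge(1-n/N)\rho^2$. Let $E'\subset E_{n-1}$ be the span of the preceding $\min\{m-1,n\}$ features, and let $\zeta$ be the projection of $h^*-\hat h_n$ onto $(E')^\perp$. Then

$$
\|\zeta\|^2\ge o_{n-1}^2\ge\rho^2/N,\qquad\dim(E')^\perp\ge2 .
$$

We can therefore choose a unit vector $s_n\in(E')^\perp$ with $\langle\zeta,s_n\rangle=\rho/\sqrt N$. The prediction error at time $n$ is $\rho/\sqrt N$, and

$$
o_n^2=\|\zeta\|^2-\frac{\rho^2}N\ge\Big(1-\frac{n+1}N\Big)\rho^2 .
$$

Induction produces $N$ such errors. ∎
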